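# Convergence of a Particle Calibration Algorithm via Its Last Iteration

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the general convergence theorem of Amzal, Ebguy and Roland for their particle optimization algorithm. The utility is bounded between positive constants on a compact set, and the Markov step preserves the target. The importance proposal has the density lower bound that holds for truncated Gaussian random walks of variance at least $\sigma^2/J(n)$, where $J(n)$ is the cooling schedule. A variance computation on the last iteration bounds the mean error by $2/(\epsilon_n\sqrt N)$, with $N$ particles and the original constant $\epsilon_n$. This implies the original inequality for every window length $T\ge1$, with no Feynman–Kac semigroup, mixing estimate or induction. The original text puts its variance condition on a composed kernel, although its proof needs one on the proposal. We show that the inequality can fail without the latter.

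*Keywords:* Calibration; Particle Systems; Importance Sampling; Simulated Annealing.

## 1. Introduction

Calibrating an option pricing model to stock and option prices together can be expressed as the maximization of an expected utility $U$. Amzal, Ebguy and Roland [4] treat this problem with a population of $N$ particles. At iteration $n$, its empirical measure $\pi_n^N$ approximates the law $\pi_n$ with density proportional to $U^{J(n)}$, which concentrates near the optimum as $J(n)$ grows. The question is how many particles are needed at a given iteration.

Their main theorem [4, Theorem 4.3] answers it by the inequality

$$
\mathbb E\,|\pi_n^Nf-\pi_nf|\;\le\;\frac{2T}{\sqrt N}\prod_{k=n-T+1}^{n}\frac1{\epsilon_k^2}\;+\prod_{k=n-T+1}^{n}(1-\epsilon_k^2). \tag{1.1}
$$

Here $f$ is continuous with $|f|\le1$, $T$ is the length of a window of iterations, and the constants $\epsilon_k\in(0,1]$ are given in (2.2). Their argument follows the stability method of Del Moral and Guionnet [8]. It builds a nonlinear semigroup, expands the error in a telescoping sum, bounds the propagation of each term, and controls the remainder through Dobrushin coefficients.

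For this algorithm, errors do not propagate. Each weight has the proposal density in its denominator, so a weighted proposal has the same expectation wherever its parent lies. It is therefore enough to study one iteration started from an arbitrary population. The cancellation is the basic identity of population Monte Carlo, due to Cappé, Guillin, Marin and Robert [5]. Our contribution is to show that, together with a standard ratio estimate, it replaces the whole stability argument and gives a bound stronger than (1.1). No result from [4] or elsewhere is used without proof.

Section 2 describes the algorithm and the assumptions. Section 3 reviews earlier results and proves the theorem. Section 4, which the proof does not need, treats cooling schedules and explains why the variance condition must bear on the proposal. Section 5 concludes.

## 2. The optimization algorithm

### 2.1. Expected utility and annealed targets

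Let $\Gamma\subset\mathbb R^m$ be compact with positive volume. Let $D$ be its largest width along a coordinate, so that $|\gamma-\gamma'|^2\le mD^2$ on $\Gamma$. Given a density $p(y|\gamma)$ for the simulated data and a bounded, positive, measurable utility $u$, set

$$U(\gamma)=\int u(\gamma,y)\,p(y|\gamma)\,dy .$$

A cooling schedule is any sequence of nonnegative integers $J=J(n)$. Following Müller [11], consider the law of $\xi=(\gamma,y_1,\dots,y_J)$ given by

$$
h_n(d\xi)=\frac1{Z_n}\prod_{j=1}^{J}u(\gamma,y_j)\,p(y_j|\gamma)\;d\xi,\qquad Z_n=\int_\Gamma U(\gamma)^J\,d\gamma .
$$

Its marginal on $\Gamma$ is $\pi_n(d\gamma)=Z_n^{-1}U(\gamma)^J\,d\gamma$. We write $\mu f$ for $\int f\,d\mu$.

### 2.2. The particle system

**Algorithm 2.1. (General particle algorithm [3, 4])** Start from any points $\gamma_1^{(0)},\dots,\gamma_N^{(0)}$ of $\Gamma$. Iteration $n\ge1$ has three steps.

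1. **Importance sampling.** Independently for each $i$, draw $\tilde\gamma_i$ from a density $K_{1,n}(\gamma_i^{(n-1)},\cdot)$ on $\Gamma$, then draw $y_{i1},\dots,y_{iJ}$ independently from $p(\cdot|\tilde\gamma_i)$. Set
$$
\xi_i=(\tilde\gamma_i,y_{i1},\dots,y_{iJ}),\qquad w_i=\frac{\prod_{j=1}^J u(\tilde\gamma_i,y_{ij})}{K_{1,n}(\gamma_i^{(n-1)},\tilde\gamma_i)} .
$$
2. **Selection.** Make $N$ independent draws from $\xi_1,\dots,\xi_N$, with probabilities proportional to the $w_i$.
3. **Markov step.** Move the selected points independently by a Markov kernel $K_{2,n}$ with values in $\Gamma$. Call the results $\gamma_1^{(n)},\dots,\gamma_N^{(n)}$.

Put $\pi_n^N=N^{-1}\sum_i\delta_{\gamma_i^{(n)}}$, and let $\mathcal F_n$ be the history up to the end of iteration $n$.

### 2.3. Assumptions and constants

**Assumption 2.1. (H)** There are positive constants $U_{\min}$, $U_{\max}$ and $\sigma$ such that, for all $n\ge1$:

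- **(H1)** $U_{\min}\le u\le U_{\max}$;
- **(H2)** the Markov step preserves the target, that is, $h_nK_{2,n}=\pi_n$;
- **(H3)** $K_{1,n}(\gamma,\gamma')\ge e^{-J(n)mD^2/\sigma^2}/\operatorname{Vol}(\Gamma)$ for all $\gamma,\gamma'\in\Gamma$.

Condition (H2) holds for any $\pi_n$-invariant move of $\gamma$. It also holds for any $h_n$-invariant move of $\xi$ followed by projection on $\Gamma$. It thus covers both the Markov steps with a density analysed in [4] and the Metropolis–Hastings step implemented there.

Condition (H3) holds for a Gaussian random walk of covariance $\Sigma\ge(\sigma^2/J)I$ truncated to $\Gamma$, understood as the uniform law if $J=0$. Indeed, the unnormalized density $\exp(-\frac12(\gamma'-\gamma)^{\top}\Sigma^{-1}(\gamma'-\gamma))$ lies between $e^{-JmD^2/(2\sigma^2)}$ and $1$, so its integral over $\Gamma$ is at most $\operatorname{Vol}(\Gamma)$.

We use (H1) and (H3) only through their immediate consequences

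$$
w_i\le \operatorname{Vol}(\Gamma)\big(U_{\max}\,e^{mD^2/\sigma^2}\big)^{J},\qquad Z_n\ge\operatorname{Vol}(\Gamma)\,U_{\min}^{J}. \tag{2.1}
$$

The constants in (1.1) are

$$
\epsilon_n=e^{-LJ(n)/2},\qquad L=\frac{mD^2}{\sigma^2}+\ln\frac{U_{\max}}{U_{\min}} . \tag{2.2}
$$

**Remark 2.1. (Reading of the original statement)** Three points in [4] need to be made precise.

- The constants $U_{\min}$ and $U_{\max}$ are not defined there. The proof uses them as bounds on $u$, as in (H1).
- The variance bound $\sigma^2/J(n)$ is stated there for the composition of $K_{2,n}$ and $K_{1,n}$. The proof, however, uses the weight bound in (2.1), with the same constants, and this concerns $K_{1,n}$ alone. We therefore need nothing beyond what that proof uses. Proposition 4.1 shows that a condition on the composition alone does not imply (1.1).
- We take $T\ge1$. For $T=0$, the right side of (1.1) equals $1$. This bound is trivial for $0\le f\le1$. For signed $f$ it fails already at $n=0$: start all particles at one point, and let $f$ equal $1$ there and $-1$ outside a small ball.

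## 3. Convergence analysis

### 3.1. Earlier convergence results

The closest result is the step-by-step theorem of Amzal, Bois, Parent and Robert [3], as quoted in [4, Theorem 4.1]. It also conditions on the previous population, and obtains a mean square error $a_n/N$ by Lindeberg-type arguments. The growth of $a_n$ is left undetermined, which is why [4] turns to semigroups. The proof below gives $a_n\le4\epsilon_n^{-2}$ directly.

Its two ingredients are known. Identity (3.2) is the unbiasedness property of [5]; see also the limit theorems of Douc, Guillin, Marin and Robert [9]. Decomposition (3.4) is the usual treatment of normalized weights, as in Crisan and Doucet [6]. Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1, Theorem 2.1] obtain in this way the bound $4\rho/N$ for importance sampling, where $\rho$ is the second moment of the weight scaled to have mean one. Akyildiz and Míguez [2] apply that bound at each iteration of an adaptive sampler. These last two results concern identically distributed proposals, without selection or a Markov step, so we carry out the computation in full.

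For general Feynman–Kac models, where the cancellation is absent, the semigroup method has been developed much further; see Giraud and Del Moral [10] and Del Moral and Gerber [7]. We know of no earlier proof of (1.1) other than that of [4].

### 3.2. The general convergence theorem

**Theorem 3.1. (Error after $n$ iterations)** *Run Algorithm 2.1 under Assumption (H). For all $n,N\ge1$ and every measurable $f:\Gamma\to[-1,1]$,*

$$
\mathbb E\big[(\pi_n^Nf-\pi_nf)^2\,\big|\,\mathcal F_{n-1}\big]\le\frac{4}{N\epsilon_n^{2}} . \tag{3.1}
$$

*In particular, $\mathbb E|\pi_n^Nf-\pi_nf|\le 2/(\epsilon_n\sqrt N)$, and (1.1) holds for every $1\le T\le n$.*

**Proof.** We work conditionally on $\mathcal F_{n-1}$, so that the $\xi_i$ are independent. Put $\rho=\epsilon_n^{-2}$ and $W_i=w_i/Z_n$. By (2.1), $0<W_i\le\rho$.

The density of $\xi_i$ is $K_{1,n}(\gamma_i^{(n-1)},\gamma)\prod_jp(y_j|\gamma)$. Its first factor cancels the denominator of $w_i$, so for every measurable $\psi$ with $|\psi|\le1$,

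$$
\mathbb E[W_i\psi(\xi_i)]=h_n\psi . \tag{3.2}
$$

In particular, $\mathbb EW_i^2\le\rho\,\mathbb EW_i=\rho$. By independence, $S(\psi)=N^{-1}\sum_iW_i\psi(\xi_i)$ satisfies

$$
\mathbb E\big(S(\psi)-h_n\psi\big)^2\le\frac{\rho-(h_n\psi)^2}{N}. \tag{3.3}
$$

Let $g=K_{2,n}f$. Then $|g|\le1$, and $h_ng=\pi_nf$ by (H2). The weighted average $R=S(g)/S(1)$ lies in $[-1,1]$, and

$$
R-\pi_nf=\big(S(g)-h_ng\big)-R\,\big(S(1)-1\big). \tag{3.4}
$$

Given $\xi_1,\dots,\xi_N$, the variables $f(\gamma_i^{(n)})$ are independent, with mean $R$ and variance at most $1$. Using this, and then (3.4), $(a-b)^2\le2a^2+2b^2$ and (3.3), we get

$$
\mathbb E(\pi_n^Nf-\pi_nf)^2\le\frac1N+\mathbb E(R-\pi_nf)^2\le\frac{1+2\rho+2(\rho-1)}{N}\le\frac{4\rho}{N}.
$$

This is (3.1). Removing the conditioning and applying the Cauchy–Schwarz inequality gives the bound $2/(\epsilon_n\sqrt N)$. Since $T\ge1$ and every $\epsilon_k\le1$, this is at most the first term of (1.1). $\square$

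## 4. Practical consequences

### 4.1. Cooling schedule and number of particles

The second assertion of [4, Theorem 4.3] is that a logarithmic schedule, with $\epsilon_k^2=k^{-c}$, yields a relation between $n$ and $N$ for a prescribed accuracy. With the window $T\propto n^b$, $c<b<1$, used there, the first term of (1.1) is small only when $\ln N$ is at least of order $n^b\ln n$. Theorem 3.1 shows that a polynomial number of particles suffices.

**Corollary 4.1. (Sample size and mode search)** *Assume (H).*

*(a) If $J(n)\le(c/L)\ln n$ for some $c>0$, then for $|f|\le1$ and $\delta>0$,*

$$
N\ge4n^c/\delta^2\quad\Longrightarrow\quad\mathbb E|\pi_n^Nf-\pi_nf|\le\delta .
$$

*(b) Suppose that $U$ is continuous and that $\Gamma$ is the closure of its interior. Put $U^*=\max U$ and $B_\eta=\{U\ge U^*-\eta\}$, where $0<\eta<U^*$. Then, for any schedule,*

$$
\mathbb E\,\pi_n^N(\Gamma\setminus B_\eta)\le\frac{\operatorname{Vol}(\Gamma)}{\operatorname{Vol}(B_{\eta/2})}\left(\frac{U^*-\eta}{U^*-\eta/2}\right)^{J(n)}+\frac1{\epsilon_n\sqrt N}.
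$$

**Proof.** Part (a) follows from $\epsilon_n^{-2}=e^{LJ(n)}\le n^c$. In (b), the set $B_{\eta/2}$ has positive volume and $Z_n\ge\operatorname{Vol}(B_{\eta/2})(U^*-\eta/2)^{J(n)}$. Hence the first term bounds $\pi_n(\Gamma\setminus B_\eta)$. Now apply Theorem 3.1 to $f=1-2\cdot\mathbf 1_{B_\eta}$. $\square$

In the setting of (b), suppose that $U$ has a unique maximizer $\gamma^*$. By compactness, every neighbourhood of $\gamma^*$ contains some $B_\eta$. So $\pi_n^N$ converges weakly to $\delta_{\gamma^*}$, in probability, whenever $J(n)\to\infty$ and $N\epsilon_n^2\to\infty$.

### 4.2. The variance of the importance proposal

We now justify the second point of Remark 2.1. If the proposal barely moves the particles, selection multiplies their law by $U^J$ once more. A mixing Markov step need not remove the resulting bias.

**Proposition 4.1. (A condition on the proposal is needed)** *Inequality (1.1) can fail in a model where (H1) and (H2) hold, the proposal is a truncated Gaussian walk, the Markov step has a density, and the composition of the two kernels, in either order, has covariance at least $(\sigma^2/J(n))I$.*

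**Proof.** *The model.* Take $\Gamma=[0,1]^2$, $J\equiv1$, and $u(\gamma,y)=U(\gamma)=1+s$ for $\gamma=(s,t)$. All targets equal $\pi=\frac23(1+s)\,ds\,dt$. Let $f(\gamma)=s-5/9$, so that $\pi f=0$, and put $\lambda=\pi(f^2)>0$. Define

$$
K_2(\gamma,d\gamma')=\big(1+f(\gamma)f(\gamma')\big)\,\pi(d\gamma').
$$

This kernel preserves $\pi$, dominates $\pi/2$, and satisfies $K_2f=\lambda f$. Let $K_1$ be the Gaussian walk of covariance $\tau^2I$ truncated to $\Gamma$. Start from $N\ge2$ independent draws from $\pi$.

The two compositions dominate $\pi/2$ and $\pi K_1/2$ respectively, and $\pi K_1\to\pi$ weakly as $\tau\to0$. A law dominating $\mu/2$ has at least half the covariance of $\mu$. The covariance condition therefore holds for all small $\tau$ with a single $\sigma>0$, and $\epsilon_k=\epsilon$ depends on neither $k$ nor $\tau$.

*The limit $\tau\to0$.* Fix a population $\gamma_1,\dots,\gamma_N$ in the interior of $\Gamma$. Generate the proposals as $\gamma_i+\tau G_i$, with independent standard Gaussian vectors $G_i$, redrawing those that leave $\Gamma$. As $\tau\to0$, the selection probabilities converge almost surely to ones proportional to $U(\gamma_i)V_i$, where $V_i=e^{|G_i|^2/2}$. In the limit, the next population is conditionally i.i.d. with law $(1+Qf)\pi$, where

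$$
Q=\frac{\nu(Uf)}{\nu U},\qquad \nu=\sum_iq_i\delta_{\gamma_i},\qquad q_i=\frac{V_i}{\sum_jV_j}.
$$

The transition densities of the population with respect to $\pi^{\otimes N}$ are bounded by $2^N$ and converge at every interior configuration. By dominated convergence and induction, for fixed $n$ and $N$, the mean $\mathbb E\,\pi_n^Nf$ tends to its value $b_n$ in the limiting system.

*The bias.* Since $U-f$ is constant and $U\le2$,

$$
Q=\nu f+\frac{\operatorname{Var}_\nu f}{\nu U}\ge\nu f+\frac12\sum_{i<j}q_iq_j\big(f(\gamma_i)-f(\gamma_j)\big)^2 .
$$

The $q_i$ are independent of the population. The particles are conditionally i.i.d. with a law dominating $\pi/2$, so $\mathbb E(f(\gamma_i)-f(\gamma_j))^2\ge\lambda$ for $i\ne j$.

The $|G_i|^2/2$ are independent standard exponential variables. By lack of memory, the gap between the two largest is standard exponential too. The ratio $r$ of the second largest $V_i$ to the largest is thus uniform on $(0,1)$. Moreover,

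$$
\sum_{i<j}q_iq_j=\frac{1-\sum_iq_i^2}{2}\ge\frac{1-\max_iq_i}{2}\ge\frac{r}{2(1+r)}\ge\frac r4 .
$$

It follows that $b_n=\lambda\,\mathbb EQ\ge\lambda(b_{n-1}+\lambda/16)$. Since $b_0=0$, we have $b_n\ge\lambda^2/16$ for all $n\ge1$ and $N\ge2$.

Choose $T=n$ large, and then $N$ large, so that the right side of (1.1) is below $\lambda^2/32$. For small enough $\tau$, the left side exceeds $\lambda^2/32$. $\square$

## 5. Conclusion

Under Assumption (H), the general convergence theorem of [4] follows from a variance computation on the last iteration. The resulting bound $2/(\epsilon_n\sqrt N)$ depends neither on the initial population nor on the earlier temperatures. It applies to the Metropolis–Hastings step used in practice, and it shows that polynomially many particles suffice under logarithmic cooling.

The argument relies on the importance sampling step. The Resampling-Markov variant, which omits that step and is the subject of the separate Theorem 4.4 of [4], is not treated here.

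## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, *Statistical Science* **32** (2017), 405–431.

[2] Ö. D. Akyildiz and J. Míguez, Convergence rates for optimised adaptive importance samplers, *Statistics and Computing* **31** (2021); arXiv:1903.12044.

[3] B. Amzal, F. Y. Bois, E. Parent and C. P. Robert, Bayesian-optimal design via interacting particle systems, *Journal of the American Statistical Association* **101** (2006), 773–785.

[4] B. Amzal, Y. Ebguy and S. Roland, Joint calibration of option pricing models via particle methods, manuscript (2005).

[5] O. Cappé, A. Guillin, J.-M. Marin and C. P. Robert, Population Monte Carlo, *Journal of Computational and Graphical Statistics* **13** (2004), 907–929.

[6] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Transactions on Signal Processing* **50** (2002), 736–746.

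[7] P. Del Moral and M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587 (2026).

[8] P. Del Moral and A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **37** (2001), 155–194.

[9] R. Douc, A. Guillin, J.-M. Marin and C. P. Robert, Convergence of adaptive mixtures of importance sampling schemes, *Annals of Statistics* **35** (2007), 420–448.

[10] F. Giraud and P. Del Moral, Nonasymptotic analysis of adaptive and annealed Feynman–Kac particle models, *Bernoulli* **23** (2017), 670–709.

[11] P. Müller, Simulation based optimal design, in *Bayesian Statistics 6*, Oxford University Press (1999).
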